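# The Critical Injection Rate for Fake Data Attacks on Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner can be steered to a target arm by bounded fake records. Existing guarantees allow large batches or let the attacker choose its own cooldown. We study an attacker who arrives at an arbitrary time and is limited to $\rho$ fake records per genuine round. We determine the critical rate exactly: with feedback range $[0,1]$, it is the largest gap $\Gamma$ between *consecutive* arm means from the best arm down to the target. The threshold is the same for UCB, Thompson Sampling and $\epsilon$-greedy, for every target with positive mean. If $\rho>\Gamma$, an attack that uses intermediate arms as stepping stones succeeds, even with one record per batch. Against UCB, the number of non-target pulls can be made independent of the horizon, and the rate limit does not change the optimal leading cost of forcing the worst arm. If $\rho<\Gamma$, no sufficiently late attacker can give the target more than a $\rho/\Gamma+o(1)$ share of the pulls.

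## 1 Introduction

Bandit algorithms learn from user feedback, and fake users can supply some of that feedback. Zeng et al. (2025) formalized this as *Fake Data Injection*: the attacker adds valid (arm, reward) records to the learner's history and cannot change genuine ones. Their main theorems show that $O(K\log T)$ records suffice against UCB. Their Periodic Bounded Injection (PBI) attack spreads these records over batches separated by a cooldown.

The cooldown in PBI is computed by the attacker, whereas a platform would impose it. The question is then which imposed limits stop an attack. The difficulty is that the learner keeps pulling its best arm between batches, and these pulls repair the damage.

One might expect the necessary rate to be governed by the gap between the best arm and the target. We show that it is governed by the largest gap between neighboring means. For example, take 101 equally spaced means in $[0.1,0.9]$ and target the worst arm. One fake record every 124 rounds suffices from any starting time. One every 126 rounds fails from a late start. Deleting the 99 middle arms raises the critical rate from $0.008$ to $0.8$.

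### 1.1 Our Contributions

- **An attack at every rate above $\Gamma$.** *Stepping-Stone Injection* (SSI) works with any imposed batch size $f$ and cooldown $R$ such that $f/R>\Gamma$. It does not know the means, may start at any time, and applies to every target with positive mean (Theorem 4.4).
- **Optimal cost.** Against UCB, SSI reduces the non-target pulls from the $\Theta(K\log T)$ of PBI to a constant in $T$. It can be tuned to force the worst arm with $(1+o(1))\,9\sigma^2(K-1)\log T/\mu_K^2$ records, which is optimal even without a rate limit. It also handles a target of mean zero (Corollary 4.5 and Proposition 4.8).
- **Impossibility below $\Gamma$.** No adaptive attack succeeds from a late start (Theorem 4.6).
- **The price of a slow rate.** If the target is $\Delta$ below the best arm, a takeover multiplies the starting time by a factor exponential in $\Delta/\rho$ (Theorem 4.7). SSI matches the exponent up to a logarithmic factor.

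### 1.2 Related Work

Jun et al. (2018), Liu and Shroff (2019) and Zuo (2024) attack bandits by perturbing genuine rewards. Xu et al. (2021) combine suppression and promotion during an initial block of corrupted rounds. Our model, and the idea of keeping arms suppressed with low fake rewards, come from Zeng et al. (2025).

The closest later work is Zeng et al. (2026), who inject one unrestricted batch before deployment, when each arm has $\Theta(1)$ genuine samples. Against UCB, they obtain matching bounds of order $K\log T$ away from the lower reward boundary and the exact leading cost near it. We attain such costs under a rate limit, and we use their last-pull argument in Proposition 4.8.

Limits on the fraction of corrupted feedback appear in the design of robust learners (Seldin and Slivkins, 2014; Niss and Tewari, 2019). Outside bandits, Kloft and Laskov (2010) study gradual poisoning of a centroid anomaly detector and derive a critical traffic ratio. Our class of learners is a variation on the mean-based algorithms of Braverman et al. (2018) and the suppression-bounded algorithms of Zeng et al. (2025). To our knowledge, the consecutive-gap threshold and the attack attaining it are new.

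## 2 Preliminaries

### 2.1 Stochastic Bandits

There are $K\ge2$ arms, and arm $K$ is the target. We rescale the valid feedback range to $[0,1]$. Genuine rewards of arm $i$ are i.i.d. and $\sigma^2$-sub-Gaussian with mean $\mu_i\in[0,1]$. Let $\mu^*=\max_i\mu_i$ and $\Delta=\mu^*-\mu_K$. Sort the means lying in $[\mu_K,\mu^*]$, and let $\Gamma$ be the largest difference between consecutive ones ($\Gamma=0$ if $\Delta=0$).

The learner first pulls each arm once. It keeps the number $N_i$, sum $S_i$ and average $\hat\mu_i$ of all records of arm $i$. Its clock $s$ counts all records, genuine or fake. We consider three standard learners.

- **UCB** maximizes $\hat\mu_i+3\sigma\sqrt{\log s/N_i}$.
- **Thompson Sampling (TS)** maximizes independent draws $\nu_i\sim\mathcal N(\hat\mu_i,v^2/N_i)$, for a fixed $v>0$.
- **$\epsilon$-greedy** explores uniformly with probability $p_s$ and otherwise maximizes $\hat\mu_i$. Here $p_s\downarrow0$ and $\sum_s p_s=\infty$.

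Fix $\delta\in(0,1/2)$. Following Jun et al. (2018), put
$$\beta(n)=\sqrt{\frac{2\sigma^2}{n}\log\frac{\pi^2Kn^2}{3\delta}}.$$
Let $\mathcal E$ be the event that, for all $i$ and $n$, the first $n$ genuine rewards of arm $i$ have average within $\beta(n)$ of $\mu_i$. A union bound gives $\Pr(\mathcal E)\ge1-\delta$. The function $\beta(n)$ decreases and $n\beta(n)$ increases, so
$$n\beta(n)\le(n+q)\beta(q)\qquad(n,q\ge1).\tag{1}$$

### 2.2 The Previous Guarantee and Its Limitations

Theorems 4.4 and 4.7 of Zeng et al. (2025) assume $\mu_K>3\beta(1)+3\sigma\delta_0$ for a parameter $\delta_0>0$. They bound the fake records and non-target pulls of UCB by $O(K\log T/\delta_0^2)$, with instance-dependent constants.

*First*, the stated assumption excludes all Bernoulli instances with $\sigma=1/2$, since then $\beta(1)>1$. *Second*, the attacks wait for $\lceil\log T/\delta_0^2\rceil$ pulls of every non-target arm. *Third*, the cooldown is derived by squaring an inequality in the proof of their Lemma 4.6. That step is valid only if the first batch already pushes the arm below the target's lower bound. For an arm better than the target, this requires a batch of size $\Omega(\log T)$.

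## 3 Threat Model: Rate-Limited Injection

We index genuine rounds by $t$. The attacker observes past pulls and rewards. After any round $t\ge t_0$, where $t_0\ge K$, it may insert a batch of records with arbitrary arms and rewards in $[0,1]$. A batch has at most $f$ records in total, and consecutive batches are at least $R$ genuine rounds apart. The **injection rate** is $\rho=f/R$.

This constraint is stricter than that of PBI, which allows $f$ records per arm. Outside Section 4.2 we assume $\rho\le1$; an attacker allowed a higher rate can use smaller batches.

Write $N_i^0(t)$ and $N_i^F(t)$ for the genuine and fake counts of arm $i$, and $N^F(t)=\sum_iN_i^F(t)$. Quantities at time $t$ include any batch following round $t$, so they determine the choice in round $t+1$. The run ends after $T$ records, and the attacker knows $T$.

An attack **succeeds** if the target receives $T-o(T)$ genuine pulls. Its **cost** is the number of fake records, which also bounds the reward-deviation cost of Zeng et al. (2025). Our attacks use only the rewards 0 and 1, and we call these fake records *zeros* and *ones*.

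## 4 Attack Strategies and Their Limits

Adding $\rho$ zeros per pull lowers an arm's average to $\mu_i/(1+\rho)$. Adding $\rho$ ones per pull raises another arm's average to $(\mu_j+\rho)/(1+\rho)$. Only one arm is pulled per round, so the attacker can afford both operations at once. It can therefore move the learner from $i$ to $j$ when $\mu_i-\mu_j<\rho$. Once arm $i$ is abandoned, a trickle of zeros keeps it suppressed, and the move can be repeated from $j$.

### 4.1 Margin-Bounded Learners

Call the pull of arm $i$ in round $t+1>K$ **$\gamma$-exceptional** if $\hat\mu_i(t)<\max_j\hat\mu_j(t)-\gamma$.

**Definition 4.1.** A learner is *margin-bounded* if, for all $\gamma,\delta,f>0$, there is a nondecreasing function $B(t)\ge1$ with $B(t)=o(t)$ and the following property. Against any attacker with $N^F(t)\le t+f$ for all $t$, the event
$$\mathcal G=\{\text{for every }t,\text{ each arm has at most }B(t)\ \gamma\text{-exceptional pulls by round }t\}$$
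has probability at least $1-\delta$. A learner is *consistent* if, without attack, $t^{-1}\sum_i(\mu^*-\mu_i)N_i^0(t)\to0$ in probability.

**Lemma 4.2.** UCB, TS and $\epsilon$-greedy are margin-bounded and consistent. One may take, respectively,
$$B(t)=1+\frac{9\sigma^2}{\gamma^2}\log(2t+f),\qquad B(t)=1+\frac{8v^2}{\gamma^2}\Big(\log\frac{\pi^2Kt^2}{3\delta}+\frac{4K}{\delta}\Big),$$
$$B(t)=1+\frac2K\sum_{s\le t}p_s+\log\frac K\delta .$$

### 4.2 Warm-up: An Early Attacker

If one batch can outweigh the existing history, any cooldown can be tolerated.

**Proposition 4.3.** Let $0<4\eta\le\mu_K$, and let the integer $q$ satisfy
$$\beta(q)\le\eta,\qquad q\ge t_0/\eta,\qquad q\ge9\sigma^2\eta^{-2}\log(t_0+R+Kq).$$
If $f\ge Kq$, there is an attack of cost at most $Kq+9\sigma^2(K-1)\eta^{-2}\log T$ under which, on $\mathcal E$, UCB pulls only the target after round $t_0$.

An attacker present from the start thus needs batches that are logarithmic in $R$ and independent of $T$. Lemma 4.2 and Proposition 4.3 are proved in Appendix A. We now turn to the harder case, where batches are small compared with the history.

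### 4.3 Stepping-Stone Injection

Given a margin $0<\eta\le\rho/4$, set
$$\gamma=\eta/8,\quad\kappa=\eta/K,\quad b=\rho-\eta,\quad d=\rho-3\eta,\quad A=\lceil32K/\eta^2\rceil,\quad M=A^2.$$
Let $t_*$ be the least multiple of $R$ such that
$$t_*\ge\max\{t_0,f+K\},\qquad\beta(t_*)\le\eta/8,\qquad KB(t)\le t/M\ \text{ for all }t\ge t_*.\tag{2}$$
For UCB and TS, $t_*\le t_0+2R+\mathrm{poly}(K,\sigma,v,1/\eta,1/\delta)$.

**Algorithm 1 (SSI).** A scheduler decides which arms receive records, and three stages decide their rewards.

*Scheduler.* Every arm has credit 0 at time $t_*$. After each later round, every arm gains credit $\kappa$, and the pulled arm gains a further $b$. After rounds $t_*+R,t_*+2R,\dots$, repeat the following $f$ times: schedule a record for an arm of largest credit and subtract 1 from its credit.

1. *Probe*, during $(t_*,Mt_*]$. A record is a one if its arm has fewer than $t_*$ genuine samples, and a zero otherwise. At the end, let $m_i$ be the average genuine reward of arm $i$.
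2. *Descend.* Build a path $h_1,\dots,h_p=K$, starting from $h_1\in\arg\max_i m_i$. Given $h_k\ne K$, consider the arms $j$ with $m_j\ge m_{h_k}-d$. Let $h_{k+1}$ be $K$ if it is among them, and otherwise one with the smallest $m_j$. In the latter case, abort if the estimate does not strictly decrease. During phase $k$, the interval $(M^kt_*,M^{k+1}t_*]$, records for $h_k$ are ones and all others are zeros.
3. *Hold*, after $t_1=M^{p+1}t_*$. Continue as in phase $p$, subject to quotas. Omit an arm's scheduled records once it has received, in this stage, $n$ zeros (for a non-target arm) or $y$ ones (for the target).

**Theorem 4.4.** Suppose $\Gamma+4\eta\le\rho\le1$ and $4\eta\le\mu_K$. Define
$$L=M^{\min\{K+1,\ 4+8\Delta/\rho\}}\,t_*,$$
which does not depend on $T$. For every $t_0$, SSI with $y=0$ has the following guarantees with probability at least $1-2\delta$.

1. Against a margin-bounded learner, take $n=\lceil B(T)/\eta\rceil$. There are at most $L+(K-1)B(T)$ non-target pulls, and the cost is at most $\rho L+(K-1)\lceil B(T)/\eta\rceil$.
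2. Against UCB, take $n=\lceil9\sigma^2\log T/(m_K-\eta)^2\rceil$. There are at most $L$ non-target pulls, and the cost is at most
$$\rho L+(K-1)\left\lceil\frac{9\sigma^2\log T}{(\mu_K-2\eta)^2}\right\rceil.$$

A suitable $\eta$ exists whenever $\rho>\Gamma$ and $\mu_K>0$. The next corollary removes the need to know one and treats the boundary case.

**Corollary 4.5.** Fix an instance and $t_0,f,R$ with $\Gamma<\rho\le1$, and let $T\to\infty$. Against UCB, SSI can be tuned to succeed with probability at least $1-2\delta$ at the following costs.

1. If $\mu_K>0$, the cost is at most $(1+o(1))\,9\sigma^2(K-1)\log T/\mu_K^2$, with no prior information on the means.
2. If $\mu_K=0$, the cost is at most $(3+o(1))\big(9\sigma^2(K-1)T^2\log T/4\big)^{1/3}$.

The second expression is the optimal cost found by Zeng et al. (2026) for an unrestricted offline batch. The proofs are in Appendix B.

### 4.4 Lower Bounds

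The next two theorems hold even if the attacker can save up its budget. They require only that it injects nothing before $t_0$ and that
$$N^F(t)\le\rho t+f\quad\text{for all }t.\tag{3}$$
The learner is any consistent margin-bounded learner. How large $t_0$ must be depends on neither the attacker nor $T$.

**Theorem 4.6.** Let $\rho<\Gamma$ and $\xi>0$. For all sufficiently large $t_0$ and every such attacker, with probability at least $1-3\delta$,
$$N_K^0(t)\le\frac{N^F(t)}{\Gamma}+\xi t\le\Big(\frac\rho\Gamma+\xi\Big)t+\frac f\Gamma\qquad\text{for all }t\ge t_0.$$

Together, Theorems 4.4 and 4.6 show that **$\Gamma$ is the critical rate for attacking from an arbitrary starting time**. Before rescaling, it is the largest consecutive gap divided by $r_{\max}-r_{\min}$.

**Theorem 4.7.** Suppose $k=\lfloor\Delta/(9\rho)\rfloor-1\ge1$. For all sufficiently large $t_0$ and every such attacker, the following holds with probability at least $1-3\delta$. Every $t\ge t_0$ with $N_K^0(t)>t/4$ satisfies
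$$t>2^kt_0\qquad\text{and}\qquad N^F(t)\ge2^{k-3}\rho t_0.$$

For comparison, Theorem 4.4 has $L=t_*\exp\big(O((1+\Delta/\rho)\log(K/\eta))\big)$.

**Proposition 4.8.** Fix an instance with $0<\mu_K<\min_{i<K}\mu_i$. On $\mathcal E$, any attack that makes UCB pull the target at least $T/2$ times costs at least $(1-o(1))\,9\sigma^2(K-1)\log T/\mu_K^2$. No rate limit is assumed.

These results are proved in Appendix C.

**Remark 4.9 (Per-arm limits).** Suppose, as in PBI, that each arm may receive $f$ records per batch, with a cooldown of $R$ clock ticks. SSI remains admissible and succeeds if $R<f/\Gamma$ and $\mu_K>0$. Conversely, every attacker has $N^F(t)\le Kf+Kf(t+N^F(t))/R$. For $R>Kf$, this gives (3) with rate $Kf/(R-Kf)$ and a different additive constant. Late attacks therefore fail if $R>Kf(1+1/\Gamma)$.

## 5 Concluding Remarks

A rate limit protects a trained learner against a target when some gap between consecutive means above that target exceeds the rate. If all such gaps are smaller than the rate, the limit only delays the attack. Adding arms of intermediate quality can therefore make a safe system attackable.

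We do not decide the case $\rho=\Gamma$. For per-arm limits, we locate the critical cooldown only within a factor $O(K)$. The bounds on takeover time differ by a logarithm in the exponent, and the constants in SSI are large and unoptimized. Targets of mean zero are treated only for UCB.

# Appendix

## A Proofs for the Learners and the Warm-up

### A.1 Proof of Lemma 4.2

**UCB.** An exceptional pull of $i$ requires its exploration bonus to exceed $\gamma$. Up to round $t$ the clock is at most $2t+f$, so such a pull requires $N_i<9\sigma^2\gamma^{-2}\log(2t+f)$. Each pull increases $N_i$, which gives the bound.

**TS.** By the Gaussian tail bound, with probability at least $1-\delta/2$, all arms in all rounds $t$ satisfy
$$\nu_i-\hat\mu_i\le v\sqrt{2\log(\pi^2Kt^2/(3\delta))/N_i}.$$
On this event, at most $8v^2\gamma^{-2}\log(\pi^2Kt^2/(3\delta))$ pulls of $i$ by round $t$ have $\nu_i>\hat\mu_i+\gamma/2$.

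Let $\ell$ be the current empirical leader. In any other exceptional round, all draws are below $\hat\mu_\ell-\gamma/2$. Given the past, let $Q$ be the probability that all draws other than $\nu_\ell$ are below this level. Such a round has conditional probability at most $Qe^{-N_\ell\gamma^2/(8v^2)}$, while $\ell$ is pulled with conditional probability at least $Q/2$. The expected total number of such rounds is thus at most
$$2\,\mathbb E\sum_t\mathbf 1\{\ell\text{ is pulled}\}\,e^{-N_\ell\gamma^2/(8v^2)}\le2K\sum_{N\ge1}e^{-N\gamma^2/(8v^2)}\le\frac{16Kv^2}{\gamma^2}.$$
Markov's inequality at level $\delta/2$ completes the bound.

**$\epsilon$-greedy.** Exceptional pulls are exploratory. Let $X_t$ count exploratory pulls of $i$. The clock in round $t$ is at least $t$, so $\exp(X_t-2\sum_{s\le t}p_s/K)$ is a supermartingale. Apply Ville's inequality at level $\delta/K$.

**Consistency.** Without attack, each of these learners almost surely pulls every arm infinitely often. For UCB, the bonus of a finitely pulled arm would eventually dominate the index of every arm with a much larger count. For TS, the empirical means are almost surely bounded, so a finitely pulled arm would have selection probability bounded away from zero. For $\epsilon$-greedy, use $\sum p_s=\infty$.

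Hence the empirical means converge. If $\gamma$ is smaller than every positive $\mu^*-\mu_i$, all sufficiently late suboptimal pulls are exceptional. Their number is $o(t)$ with probability at least $1-\delta$, for every $\delta$. ∎

### A.2 Proof of Proposition 4.3

After rounds $t_0,t_0+R,\dots$, inject $q$ zeros into each non-target arm. Add $q$ ones for the target to the first batch. Stop once each non-target arm has at least $9\sigma^2\eta^{-2}\log T$ zeros. The cost is as stated.

By (1), after the first batch,
$$S_K\ge\mu_KN_K^0-\eta(N_K^0+q)+q,$$
so $\hat\mu_K\ge\mu_K-\eta\ge3\eta$. A non-target arm not pulled since $t_0$ has $\hat\mu_i\le t_0/q+\eta\le2\eta$.

Between batches $k$ and $k+1$, we have $N_i>kq$, and the clock is at most $t_0+k(R+Kq)\le(t_0+R+Kq)^k$. The bonus of $i$ is therefore less than $\eta$. After the last batch, the same holds because the clock is at most $T$. By induction, only the target is pulled. ∎

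## B Proofs for Stepping-Stone Injection

Work on $\mathcal E\cap\mathcal G$. Sections B.1–B.3 use only $\Gamma+4\eta\le\rho\le1$. Note that
$$\eta\le\tfrac14,\qquad3\eta\le b\le1,\qquad A\ge\frac{32}{\kappa\eta}\ge1024,\qquad\kappa t_*\ge1.$$
The last inequality follows from $t_*\ge KM$, which is implied by (2). Also, $N^F(t)\le t$ at all times.

### B.1 The Scheduler

The total credit grows by $b+K\kappa=\rho$ per round. It equals $f$ just before each batch and 0 just after. A record is therefore always charged to an arm with positive credit. Consequently every credit exceeds $-1$ and is less than $f+K$.

Until a record of arm $j$ is omitted, its credit is
$$b\big(N_j^0(t)-N_j^0(t_*)\big)+\kappa(t-t_*)-N_j^F(t).$$
During that period, for $t\ge t_*$,
$$bN_j^0(t)+\kappa t-2t_*\le N_j^F(t)\le bN_j^0(t)+\kappa t.\tag{4}$$
In particular, for $t\ge At_*$,
$$N_j(t)\ge(1+b)N_j^0(t)+\kappa t/2.\tag{5}$$

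### B.2 The Probe and the Path

**Lemma B.1.** At time $Mt_*$, every arm has at least $t_*$ genuine samples.

*Proof.* Suppose arm $j$ has fewer. All its fake records are then ones. For $t\in[At_*,Mt_*]$, we have $N_j-S_j\le t_*+t_*\beta(t_*)\le2t_*$, so (5) gives $\hat\mu_j(t)\ge1-\eta/8$.

Suppose arm $i$ is pulled non-exceptionally in round $t+1$, where $At_*\le t<Mt_*$. Then $\hat\mu_i(t)\ge1-\eta/4$. We claim that $x=N_i^0(t)$ is at most $\kappa t/4$.

This is clear if $x<t_*$, because $t_*\le\kappa\eta t/32$. Otherwise, (4) shows that $i$ has received at most $t_*+\kappa t$ ones, and hence at least $bx-3t_*$ zeros. Its genuine average is at most $1+\eta/8$, so
$$(b-\eta/8)x-3t_*\le N_i-S_i\le\frac\eta4(2x+\kappa t).$$
Thus $2\eta x\le3t_*+\eta\kappa t/4\le\eta\kappa t/2$, proving the claim.

Counting early, exceptional and remaining pulls gives
$$Mt_*\le At_*+KB(Mt_*)+K(\kappa Mt_*/4+1)\le(A+2+M/16)\,t_*.$$
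This contradicts $M=A^2$ and $A\ge1024$. ∎

From time $Mt_*$ onward, every genuine average is therefore within $\eta/8$ of its mean. In particular, $|m_i-\mu_i|\le\eta/8$.

**Lemma B.2.** The path reaches $K$ and satisfies $p+1\le\min\{K+1,\,4+8\Delta/\rho\}$. Moreover,
$$\mu^*-\mu_{h_1}\le b-\eta,\qquad\mu_{h_k}-\mu_{h_{k+1}}\le b-\eta.$$

*Proof.* Suppose $i=h_k$ and $m_K<m_i-d$. Since $d\ge\eta$, we have $\mu_i>\mu_K$. List the arms with means in $[\mu_K,\mu_i]$ in nonincreasing order of mean, from $i$ to $K$. Let $j$ be the first with $m_j<m_i$. Comparing $j$ with its predecessor gives
$$m_j\ge m_i-\Gamma-\eta/4\ge m_i-d.$$
So the construction never aborts or repeats an arm, and $p\le K$.

All estimates on the path are at least $m_K$. Whenever $h_{k+2}$ exists, the choice of $h_{k+1}$ forces $m_{h_{k+2}}<m_{h_k}-d$. Hence $\lfloor(p-1)/2\rfloor\,d\le\Delta+\eta/4$. Since $d\ge\max\{\rho/4,\eta\}$, the bound on $p$ follows.

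Finally, the two differences of means in the statement are at most $\eta/4$ and $d+\eta/4$. Both are at most $b-\eta$. ∎

### B.3 The Descent

**Lemma B.3.** Let phase $k$ be $(u,Mu]$, and put $h=h_k$. Then
$$\sum_{j\ne h}N_j^0(Mu)\le(A+1)u.$$

*Proof.* **Step 1: $h$ overtakes nearby arms.** At most $u$ fake records precede the phase. During the phase, for $j\ne h$,
$$S_j\le(\mu_j+\eta/8)N_j^0+u,\qquad N_h-S_h\le(1-\mu_h+\eta/8)N_h^0+u.$$
For $t\ge Au$, we have $2u/(\kappa t)\le\eta/16$. Dividing by the counts and using (5) gives
$$\hat\mu_j(t)\le\frac{\mu_j+\eta/8}{1+b}+\frac\eta{16},\qquad\hat\mu_h(t)\ge\frac{\mu_h+b-\eta/8}{1+b}-\frac\eta{16}.\tag{6}$$
If $\mu_j-\mu_h\le b-\eta$, then $\hat\mu_h-\hat\mu_j\ge\eta/4>\gamma$. Every pull of such an arm $j$ in $(Au,Mu]$ is exceptional.

For $k=1$, this covers all $j\ne h$ by Lemma B.2. These arms have at most $Au+KB(Mu)\le(A+1)u$ pulls in total, which proves the base case.

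Now let $k\ge2$ and $g=h_{k-1}$. Step 1 covers $g$. By induction,
$$\sum_{j\ne g}N_j^0(u)\le(A+1)u/M\le\kappa\eta u/16.\tag{7}$$
At time $u$, arm $g$ has at most $u/M$ zeros, and each other arm has at most $u/M$ ones.

**Step 2: the leading average stays at least $\eta/2$.** First let $u\le t\le2u$. By (5) and (7), the number of ones on $g$ is at least
$$bN_g^0(u)+\kappa u/2-u/M\ge5\eta u/2.$$
Also $N_g(t)\le4u$, and the genuine average of $g$ is at least $-\eta/8$. Therefore $\hat\mu_g(t)\ge5\eta/8-\eta/8=\eta/2$.

Next let $2u\le t\le Mu$. By (4) and (7), the number of ones on $h$ is at least
$$N_h^F(t)-N_h^F(u)\ge bN_h^0(t)+\kappa(t-u)-2t_*-\frac{\kappa\eta u}{16}\ge bN_h^0(t)+\frac{\kappa t}4.$$
Since $N_h(t)\le2N_h^0(t)+\kappa t$, ones form at least a fraction $\min\{b/2,1/4\}\ge\eta$ of its records. Thus $\hat\mu_h(t)\ge7\eta/8$.

**Step 3: the other arms stay suppressed.** Fix $j\notin\{g,h\}$, and suppose all its pulls in $(u,t]$ are exceptional. By (2) and (7), $N_j^0(t)\le(A+2)t/M$. Hence
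$$S_j(t)\le2N_j^0(t)+u/M\le3t/A.$$
By (5), $\hat\mu_j(t)\le6/(\kappa A)\le\eta/4$. By Step 2, a pull of $j$ in round $t+1$ would also be exceptional. By induction on $t$, all pulls of $j$ in the phase are exceptional.

Every pull other than $h$ in $(Au,Mu]$ is therefore exceptional, and the count from the base case applies. ∎

### B.4 Proof of Theorem 4.4

By Lemma B.2, $t_1\le L$. The cost is at most $\rho t_1+(K-1)n$. This gives both cost bounds, using $m_K-\eta\ge\mu_K-2\eta$ for UCB. It remains to control non-target pulls after $t_1$, if the run lasts that long.

At time $t_1$, the non-target arms have at most $(A+1)t_1/M$ pulls in total, by Lemma B.3. Each has at most $t_1/M$ ones, and the target has at most $t_1/M$ zeros. For $j<K$ and $t\ge t_1$, (5) and the quota rule give
$$N_j(t)\ge\kappa t_1/2,\qquad N_j(t)\ge\min\{n,\kappa t/2\}.\tag{8}$$

Let $x_j$ count the pulls of $j$ in $(t_1,t]$, and suppose $x_j\le B(t)$ for all $j<K$. Then $N_K^0(t)\ge t/2$ and $S_j(t)\le3t_1/A+2x_j$. Consequently,
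$$\hat\mu_K(t)\ge\mu_K-\frac\eta8-\frac2M\ge\mu_K-\frac\eta4,\qquad\hat\mu_j(t)\le\frac\eta4+\frac{2x_j}{N_j(t)}.\tag{9}$$

**Part 1.** Suppose all non-target pulls in $(t_1,t]$ are exceptional, so that (9) applies. By (2), (8) and the choice of $n$, we have $B(t)/N_j(t)\le\eta$. Thus $\hat\mu_j(t)\le9\eta/4$, while $\hat\mu_K(t)\ge15\eta/4$. A non-target pull in round $t+1$ would again be exceptional. By induction, at most $(K-1)B(T)$ non-target pulls follow $t_1$.

**Part 2.** Suppose there is no non-target pull in $(t_1,t]$. Then (9) gives $\hat\mu_j(t)\le\eta/4$. There are two cases.

- If $N_j(t)\ge n$, the bonus of $j$ is at most $m_K-\eta$. Its index is at most $\mu_K-5\eta/8$.
- If $N_j(t)<n$, then $N_j(t)\ge\kappa t/2\ge(t+1)/M\ge B(t+1)$. By the formula for $B$ in Lemma 4.2, the bonus is at most $\gamma$. The index is at most $3\eta/8$.

Both bounds are less than $\hat\mu_K(t)$, so round $t+1$ selects the target. Induction completes the proof. ∎

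### B.5 Proof of Corollary 4.5

**Part 1.** Let $\eta=\eta_T\to0$ so slowly that $M^{K+1}t_*=o(\log T)$. This choice does not involve the means. The hypotheses of Theorem 4.4 hold for large $T$, and its second part gives the claim.

**Part 2.** Fix $\eta$ with $\Gamma+4\eta\le\rho$, and set
$$z=\Big(\frac{18\sigma^2(K-1)\log T}{T}\Big)^{1/3},\qquad n=\Big\lceil\frac{9\sigma^2\log T}{z^2}\Big\rceil,\qquad y=1+\big\lceil T\big(z+t_1/n+\beta(T)\big)\big\rceil.$$
The cost is at most $\rho t_1+y+(K-1)n=(3/2+o(1))zT$, which is the stated expression.

Suppose there is no non-target pull in $(t_1,t]$. If no target record has been omitted, the second bound in (6) still applies and gives $\hat\mu_K(t)>\eta$. Otherwise $t\ge y$ and $S_K\ge y-T\beta(T)$, so
$$\hat\mu_K(t)>\Big(z+\frac{t_1}{n}\Big)\frac{T}{\min\{2t,T\}}.\tag{10}$$

Each non-target arm has $S_j\le t_1$. If $N_j\ge n$, its index is at most $z+t_1/n$. For large $T$, this is less than $\hat\mu_K$ in both cases.

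If $N_j<n$, then $\kappa t/2\le N_j<n$ by (8). As in B.4, its index is at most $3\eta/8$, which suffices when no target record has been omitted. Otherwise $N_j\ge\kappa y/2$, so its index is $o(1)$. Meanwhile (10) gives $\hat\mu_K\ge\kappa zT/(4n)$, which is bounded away from zero.

By induction, only the target is pulled after $t_1$. ∎

## C Proofs of the Lower Bounds

### C.1 The Crossing Lemma

Fix a margin $\gamma$, with its function $B$ and event $\mathcal G$. Define
$$e_j(t)=(\mu^*-\mu_j)N_j^0(t_0)+B(t)+1+t\beta(t),\qquad e(t)=\sum_je_j(t).$$
The first $t_0$ pulls are unaffected by the attacker. By consistency, for every $\theta>0$ and all large $t_0$, with probability at least $1-\delta$,
$$f+e(t)\le\theta t\quad\text{for all }t\ge t_0.\tag{11}$$
In C.1–C.3 we work on the intersection of this event with $\mathcal E\cap\mathcal G$. For $z\in[0,\mu^*]$, let
$$\tau(z)=\inf\{t\ge t_0:\max_j\hat\mu_j(t)\le z\}.$$

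**Lemma C.1.** Put $w=z-\gamma$.

(a) If $\mu_j\le w$, then for every finite $t\in[t_0,\tau(z)]$,
$$(w-\mu_j)N_j^0(t)\le(1-w)N_j^F(t)+e_j(t).$$

(b) If $t=\tau(z)<\infty$, then for every arm $j$,
$$(\mu_j-z)N_j^0(t)\le zN_j^F(t)+N_j^0(t)\,\beta(N_j^0(t))\le zN_j^F(t)+e_j(t).$$

*Proof.* (a) If all pulls of $j$ in $(t_0,t]$ are exceptional, then $N_j^0(t)\le N_j^0(t_0)+B(t)$. The claim follows from $0\le w-\mu_j\le\min\{1,\mu^*-\mu_j\}$.

Otherwise, let $r+1$ be the last round in $(t_0,t]$ with a non-exceptional pull of $j$. Since $t_0\le r<\tau(z)$, we have $\hat\mu_j(r)>w$. Fake rewards are at most 1, so
$$w\big(N_j^0(r)+N_j^F(r)\big)\le\mu_jN_j^0(r)+r\beta(r)+N_j^F(r).$$
Now use $N_j^0(t)\le N_j^0(r)+1+B(t)$.

(b) Fake rewards are nonnegative, so $N_j^0\big(\mu_j-\beta(N_j^0)\big)\le S_j\le z(N_j^0+N_j^F)$. ∎

### C.2 Proof of Theorem 4.6

Let $\mu^+>\mu^-\ge\mu_K$ be consecutive means with $\mu^+-\mu^-=\Gamma$. Choose $\lambda\in(\rho,\Gamma)$ with $1/\lambda-1/\Gamma\le\xi/4$. Set
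$$z=\frac{\mu^+}{1+\lambda},\qquad w=\frac{\mu^-+\lambda}{1+\lambda},\qquad\gamma=z-w=\frac{\Gamma-\lambda}{1+\lambda}>0.$$
These levels satisfy
$$\mu^+-z=\lambda z,\qquad w-\mu^-=\lambda(1-w),\qquad\min\{z,1-w\}\ge\Gamma/2.$$
Choose $\theta$ in (11) so that $\theta(1+2/\Gamma)<\lambda-\rho$ and $2\theta/(\Gamma\lambda)\le\xi/2$.

Lemma C.1(a) gives
$$\lambda N_j^0(t)\le N_j^F(t)+2e_j(t)/\Gamma\tag{12}$$
whenever $\mu_j\le\mu^-$ and $t_0\le t\le\tau(z)$. If $\tau(z)$ is finite, part (b) gives (12) at $t=\tau(z)$ for the arms with $\mu_j\ge\mu^+$ as well. Every arm is of one of these two kinds. Summing at $t=\tau(z)$ and using (3) and (11) yields
$$\lambda t\le\rho t+f+2e(t)/\Gamma<\lambda t,$$
a contradiction.

Thus $\tau(z)=\infty$, and (12) holds for the target at all $t\ge t_0$. Since $N^F(t)\le2t$,
$$N_K^0(t)\le\frac{N^F(t)}\lambda+\frac{\xi t}2\le\frac{N^F(t)}\Gamma+\xi t.\qquad∎$$

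### C.3 Proof of Theorem 4.7

Take $\gamma=\theta=\rho$. Put $z_l=\mu^*-9\rho l$ for $0\le l\le k$, so that $z_k\ge\mu_K+9\rho$. Let $\tau_0=t_0$, and let $\tau_l=\tau(z_l)$ for $l\ge1$. These times are nondecreasing.

For $t_0\le t\le\tau_k$, Lemma C.1(a) gives $8\rho N_K^0(t)\le N^F(t)+e(t)\le2\rho t$. So $N_K^0(t)>t/4$ implies $\tau_k<t$. We may assume $\tau_k<\infty$.

Define $D(t,z)=\sum_jN_j^0(t)\,|\mu_j-z|$. We claim that
$$D(\tau_l,z_l)\le3\rho\tau_l.\tag{13}$$
For $l=0$, this follows from (11). For $l\ge1$, apply part (b) to arms with $\mu_j>z_l$ and part (a) to arms with $\mu_j\le z_l-\rho$. The remaining means are within $\rho$ of $z_l$. This gives $D(\tau_l,z_l)\le\rho\tau_l+N^F(\tau_l)+e(\tau_l)\le3\rho\tau_l$.

Counts only increase, so the triangle inequality gives
$$3\rho\tau_{l+1}\ge D(\tau_l,z_{l+1})\ge9\rho\tau_l-D(\tau_l,z_l)\ge6\rho\tau_l.$$
Hence $\tau_l\ge2^lt_0$, which proves the time bound.

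For the cost, let $J=\{j:\mu_j\ge z_{k-1}-6\rho\}$. By (13), arms in $J$ receive at least half of the first $\tau_{k-1}$ pulls. Each has $\mu_j-z_k\ge3\rho$. Also, (11) implies $\beta(t_0)\le\rho/K$. Part (b) and (1) give, for $j\in J$,
$$N_j^F(\tau_k)\ge3\rho N_j^0(\tau_k)-\frac\rho K\big(N_j^0(\tau_k)+t_0\big).$$
Summing over $J$ and using $K\ge2$,
$$N^F(\tau_k)\ge\tfrac54\rho\tau_{k-1}-\rho t_0\ge\tfrac14\rho\tau_{k-1}\ge2^{k-3}\rho t_0.\qquad∎$$

### C.4 Proof of Proposition 4.8

We examine the last target pull, as do Zuo (2024) and Zeng et al. (2026). If the cost exceeds $\sqrt T$, there is nothing to prove. Otherwise, at that pull the clock is at least $T/2$, and the target's index is at most a deterministic quantity $x=\mu_K+o(1)$.

Fix $i<K$, with $n\ge1$ genuine and $F$ fake records at that moment. Its index is also at most $x$. Multiplying by $n+F$ gives
$$n\big(\mu_i-x-\beta(n)\big)+3\sigma\sqrt{(n+F)\log(T/2)}\le xF.$$
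For large $T$, we have $\mu_i-x\ge(\mu_i-\mu_K)/2$. Since $\beta(n)\to0$, the first term is at least $-C$ for a constant $C\ge0$ independent of $n$ and $T$. It follows that $F\to\infty$ uniformly over attacks, and that
$$3\sigma\sqrt{\log(T/2)}\le(x+C/F)\sqrt F.$$
Hence $F\ge(1-o(1))\,9\sigma^2\log T/\mu_K^2$. Summing over $i<K$ completes the proof. ∎
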